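# On a universal cutting-plane method for variational inequalities with a hidden nonsmooth model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For monotone variational inequalities with a discontinuous operator, the general dimension-free rate is $N^{-1/2}$. Proximal methods attain $N^{-1}$ when they are supplied with a model of the nonsmooth part. We show that for a wide class of problems in Euclidean space it is enough for a model to exist. Suppose that the values of the operator lie in an unknown ellipsoid whose matrix is bounded and Lipschitz in the Frobenius norm. We construct a deterministic method that sees only $N$ values of the operator and certifies accuracy $O(N^{-1}\ln N)$. The bound does not involve the dimension or the number of discontinuities. For bounded operators with $k$ unknown Lipschitz pieces the same method gives $O(\sqrt k/N)$. These certificates do not require monotonicity, and without monotonicity both estimates are sharp, even for randomized methods. For monotone mixed variational inequalities whose nonsmooth term has a suitable upper model at one solution, we obtain the optimal rate $O(N^{-1})$ with no accumulation of the model error. All estimates count operator evaluations. The auxiliary convex problems are assumed to be solved exactly.

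## 1. Introduction

Variational inequalities (VIs) give a common description of convex programs, saddle point problems and equilibrium models. The standard methods for them descend from the extragradient method of G. M. Korpelevich [2] and the proximal method of A. S. Nemirovski [3]. The ideas of universal methods [4] and inexact oracles [5] led to versions that adjust to the Hölder exponent $\nu$ of the operator and need $O(\varepsilon^{-2/(1+\nu)})$ iterations [6, 7]. For a discontinuous operator this is $O(\varepsilon^{-2})$, however simple the discontinuities are.

F. S. Stonyakin [1] introduced $(\delta,L)$-models of equilibrium and saddle point problems. His method needs $O(\varepsilon^{-1})$ iterations for many nonsmooth problems, provided that the nonsmooth terms are known and can be placed in the auxiliary problems. He also reports an experiment with a constrained Fermat–Torricelli–Steiner problem. There only values of a discontinuous operator were used, yet the number of iterations grew like $\varepsilon^{-1}$.

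This suggests the question studied here: *can the rate of a model-based method be guaranteed when the model is hidden from the method?* We give a positive answer, up to a logarithm, for the class in Definition 1.1. The method is different from that of [1].

Let $Q\subset\mathbb R^n$ be convex and compact, let $x^0\in Q$, and let $\|x-x^0\|\le R$ on $Q$, where $R>0$. Vector norms are Euclidean. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the spectral, Frobenius and nuclear norms. The letter $C$ denotes absolute constants.

An oracle returns values of an operator $g:Q\to\mathbb R^n$, which may be a selection of a multivalued operator. For query points $x^0,\dots,x^{T-1}\in Q$, put $g_t=g(x^t)$ and
$$
\operatorname{Res}=\min_{\lambda\ge0,\ \sum\lambda_t=1}\ \max_{x\in Q}\ \sum_t\lambda_t\langle g_t,x^t-x\rangle .\tag{1}
$$
The optimal weights form an *accuracy certificate* [9]. They are computed without further oracle calls and define the point $\tilde x=\sum_t\lambda_tx^t$. If $g$ is monotone, then
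$$
\sup_{x\in Q}\langle g(x),\tilde x-x\rangle\le\operatorname{Res}.
$$
Without monotonicity, the weights give an approximate solution of the expected VI in the sense of [10].

**Definition 1.1.** The operator $g$ has a *hidden $(\Delta,L,M)$-model of order* $\nu\in[0,1]$ if there are maps $G:Q\to\mathbb R^{n\times m}$ and $\theta:Q\to\mathbb R^m$ such that, for all $x,y\in Q$,
$$
g(x)=G(x)\theta(x),\qquad \|\theta(x)\|\le1,
$$
$$
\|G(x)-G(y)\|_F\le L\|x-y\|^\nu+\Delta,\qquad \|G(x^0)\|_F\le M .
$$

No regularity of $\theta$ is assumed. The method is given neither $G$ and $\theta$ nor the numbers $m,\Delta,L,M,\nu$.

**Example 1.1.** A Hölder continuous operator has a model with $m=1$, $G=g$ and $\theta=1$.

**Example 1.2.** Let operators $g^i$ have $(0,L_i,M_i)$-models of order 1, and let $w_i\ge0$, $\sum w_i=1$. Concatenate the matrices $\sqrt{w_i}\,G^i$ and the vectors $\sqrt{w_i}\,\theta^i$. This gives a model of $\sum w_ig^i$ with
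$$
L^2=\sum w_iL_i^2,\qquad M^2=\sum w_iM_i^2 .
$$
The summands may be Lipschitz operators or subgradients of penalties $\max\{\varphi_i(x),0\}$ with smooth convex $\varphi_i$. They may also be saddle operators of nonsmooth couplings $c_i(\langle a_i,u\rangle,\langle b_i,v\rangle)$ with Lipschitz convex-concave $c_i$. Thus $g$ need not be potential, and it may jump across any number of curved surfaces.

**Example 1.3.** Consider minimizing $f(u)=\sum_{i=1}^P\|u-a_i\|$ over $u\in\mathbb R^d$ subject to $\varphi(u):=\alpha|u|-\mathbf 1\le0$, as in [1]. Here $\alpha$ is a nonnegative matrix and $|u|$ is taken coordinatewise. With multipliers $v\ge0$, the Lagrangian operator is
$$
g(u,v)=\big(f'(u)+\operatorname{diag}(\alpha^\top v)\zeta,\ -\varphi(u)\big),\qquad \zeta\in[-1,1]^d .
$$
It has a model of order 1 with $\Delta=0$ and $L=\sqrt{3d}\,\|\alpha\|$:
$$
G=\sqrt3\begin{pmatrix}PI&\sqrt d\operatorname{diag}(\alpha^\top v)&0\\0&0&-\varphi(u)\end{pmatrix},\qquad \theta=\frac1{\sqrt3}\Big(\frac{f'(u)}P,\frac\zeta{\sqrt d},1\Big).
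$$

Let us describe the closest earlier work. Cutting-plane methods solve bounded monotone VIs in $O(n\ln(1/\varepsilon))$ calls [8, 9]. Methods and certificates that join the finite-dimensional and dimension-free regimes are studied in [11, 12], and for minimization in [13]. For convex minimization, rates better than $N^{-1/2}$ are known when the subgradients lie in a fixed set that is small relative to the domain [14]. This corresponds to a constant $G$. Other improvements for minimization use unknown smooth pieces [15] or small local variation of subgradients [16]. For black-box VIs in the class of Definition 1.1, we know of no earlier dimension-free bound better than $O(\varepsilon^{-2})$.

Our method combines the centre-of-gravity idea [17] with a Gaussian version of the entropic barrier [18]. Its variant in Section 6 uses a barrier of the kind introduced in [19]. The main observation is that the query points of these methods have bounded quadratic variation. This turns regularity of $G$ into decay of the singular values of the matrix of oracle answers.

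The main results are as follows.

- A method is proposed whose only parameters are $R$ and the budget $N$. Its residual is bounded through the singular values of the observed answers (Theorem 2.1).
- For a hidden $(0,L,M)$-model of order 1, the residual is $O((LR^2\ln N+MR)/N)$. Hölder and inexact models are also covered (Theorem 3.1).
- For an operator with $k$ pieces that are $L$-Lipschitz and with $\|g\|\le LR$, the residual is $O(\sqrt k\,LR^2/N)$ (Theorem 3.2).
- For monotone mixed VIs with an upper model at one solution, the logarithm disappears (Theorem 4.1). For a maximum of $k$ smooth convex functions, $k$ then enters the complexity only additively.
- When nonmonotone operators are allowed, the factors $\ln N$ and $\sqrt k$ (for $k\le N$) are necessary for all randomized methods (Theorem 5.1).
- A variant with explicit auxiliary problems loses at most a factor $\sqrt{\ln N}$ (Theorem 6.1).

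## 2. A cutting-plane method with an adaptive stopping criterion

Fix $N\ge2$ and put $s=2R/\sqrt N$. Let $\gamma$ be the Gaussian measure with mean $x^0$ and covariance $s^2I$. For a nonempty open convex set $P$ define
$$
\Psi_P(z)=\ln\int_Pe^{\langle z,y\rangle}\,d\gamma(y),\qquad V_P(x)=\sup_z\{\langle z,x\rangle-\Psi_P(z)\}.
$$

We use the following standard facts.

(i) The vector $\nabla\Psi_P(z)$ is the mean of the log-concave probability measure $\pi_z\propto e^{\langle z,y\rangle}\mathbf 1_P\,d\gamma$. The map $\nabla\Psi_P$ is a diffeomorphism of $\mathbb R^n$ onto $P$, with inverse $\nabla V_P$. The function $V_P$ is lower semicontinuous and equals $+\infty$ outside $P$ [20, Ch. 9].

(ii) The function $V_P$ is $s^{-2}$-strongly convex. Indeed,
$$
\Psi_P(z)=\langle z,x^0\rangle+\tfrac12s^2\|z\|^2+\ln\gamma(P-s^2z).
$$
The last term is concave by Prékopa's theorem, so $\nabla^2\Psi_P\preceq s^2I$.

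(iii) Under a log-concave density, every half-space whose boundary passes through the mean has probability at most $1-1/e$ (Grünbaum's inequality, see [21]).

(iv) For a centred Gaussian vector $(\xi_t)$ and $b>0$, we have $\mathbb P(|\xi_t|<b\ \forall t)\ge\prod_t\mathbb P(|\xi_t|<b)$ [22].

For a matrix $X$ with singular values $\sigma_j(X)$, put
$$
\Lambda(X)=\sum_j\ln(1+\sigma_j(X)).
$$
Rotfel'd's inequality [23, §IV.2] states that $\Lambda(X+Y)\le\Lambda(X)+\Lambda(Y)$. Multiplying the columns of $X$ by numbers in $[0,1]$ does not increase any singular value, so it does not increase $\Lambda$. If $r>0$ and $\operatorname{rank}X\le r$, concavity of the logarithm gives
$$
\Lambda(X)\le r\ln\big(1+\|X\|_*/r\big)\le\min\Big\{\|X\|_*,\sqrt{r\|X\|_*}\Big\}.\tag{2}
$$

**Algorithm 1.** Start with $t=0$, $P_0=\mathbb R^n$ and the point $x^0$.

1. Compute $g_t=g(x^t)$ and set $P_{t+1}=\{x\in P_t:\langle g_t,x-x^t\rangle<0\}$.
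2. Compute $v_{t+1}=\min_QV_{P_{t+1}}$ and the minimizer $x^{t+1}$. If $P_{t+1}\cap Q=\emptyset$, put $v_{t+1}=+\infty$.
3. If $v_{t+1}<9N/20$, increase $t$ by one and return to step 1.
4. Otherwise stop with $T=t+1$ and return the certificate (1).

Note that $V_{P_0}(x)=\|x-x^0\|^2/(2s^2)$, so $x^0$ is its minimizer and $v_0=0$. Denote the margin of a point $x$ in the cut $t$ by
$$
m_t(x)=\langle g_t,x^t-x\rangle .
$$
By the minimax theorem, $\operatorname{Res}=\max_{x\in Q}\min_tm_t(x)$.

**Theorem 2.1.** *For an arbitrary operator $g$, Algorithm 1 stops after $T\le N$ calls, and the following statements hold.*

*(a) For all $0\le t_0<\dots<t_j<T$,*
$$
\sum_i\|x^{t_{i+1}}-x^{t_i}\|^2\le4R^2 .
$$

*(b) Let $x\in Q$ satisfy $m_t(x)>0$ for all $t<T$. Then the matrix $Y$ with columns $\dfrac{4R\,g_t}{\sqrt N\,m_t(x)}$ satisfies $\Lambda(Y)>N/4$.*

*(c) If $\varepsilon=\operatorname{Res}>0$ and $X=[g_0,\dots,g_{T-1}]$, then*
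$$
\Lambda(aX)>\frac N4,\qquad\text{where } a=\frac{4R}{\varepsilon\sqrt N}.\tag{3}
$$

*Proof.* Write $V_t=V_{P_t}$ and $\Psi_t=\Psi_{P_t}$. Suppose that $P_{t+1}\cap Q\neq\emptyset$, and let $z=\nabla V_t(x^t)$. Optimality of $x^t$ gives $\langle z,x-x^t\rangle\ge0$ on $Q$.

By (i), $x^t$ is the mean of the measure $\pi_z$ on $P_t$. By (iii),
$$
\Psi_{t+1}(z)\le\Psi_t(z)+\ln(1-1/e)\le\Psi_t(z)-\tfrac9{20}.
$$
Hence for every $x\in Q$,
$$
V_{t+1}(x)\ge\langle z,x\rangle-\Psi_{t+1}(z)\ge\langle z,x^t\rangle-\Psi_t(z)+\tfrac9{20}=v_t+\tfrac9{20}.
$$
Thus $v_t\ge9t/20$, and therefore $T\le N$.

For $i<j<T$ we have $P_j\subset P_i$, so $V_j\ge V_i$. By (ii),
$$
v_j\ge V_i(x^j)\ge v_i+\frac{\|x^j-x^i\|^2}{2s^2}.
$$
The sum in (a) is therefore at most $2s^2v_{T-1}\le 2s^2\cdot9N/20<4R^2$.

To prove (b), consider the symmetric set
$$
S=\{d:\ |\langle g_t,d\rangle|<m_t(x)\text{ for all }t<T\}.
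$$
Then $x+S\subset P_T$. Let $\gamma_0$ be the centred Gaussian measure with covariance $s^2I$. For every $z$,
$$
\Psi_T(z)\ge\langle z,x\rangle-\frac{\|x-x^0\|^2}{2s^2}+\ln\int_Se^{\langle z-(x-x^0)/s^2,\,d\rangle}\,d\gamma_0(d).
$$
By symmetry of $S$, the integral is at least $\gamma_0(S)$. Since $R^2/(2s^2)=N/8$, we obtain
$$
V_T(x)\le N/8-\ln\gamma_0(S).\tag{4}
$$

Let $y_t$ be the columns of $Y$. Then $\gamma_0(S)=\mathbb P(|\langle y_t,\xi\rangle|<2\ \forall t)$ for a standard Gaussian vector $\xi$. Put $\Sigma=(I+YY^\top)^{-1}$. The standard Gaussian density is pointwise at least $(\det\Sigma)^{1/2}$ times the centred Gaussian density with covariance $\Sigma$.

Under the latter density, $\langle y_t,\xi\rangle$ has variance $y_t^\top\Sigma y_t\le1$. It therefore lies in $(-2,2)$ with probability at least $0.954>e^{-1/20}$. By (iv),
$$
-\ln\gamma_0(S)\le\frac T{20}+\frac12\ln\det(I+YY^\top)\le\frac N{20}+\Lambda(Y).
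$$
The stopping criterion gives $V_T(x)\ge9N/20$. Together with (4), this yields $\Lambda(Y)\ge11N/40>N/4$.

For (c), apply (b) to a point whose margins are all at least $\varepsilon$. ∎

**Remark 2.1.** By (2) and (3), $\operatorname{Res}\le16R\|X\|_*/N^{3/2}$. The nuclear norm of the matrix of answers also appears in the bound for full-matrix AdaGrad [24], where it is divided by $N$. The additional factor $\sqrt N$ is essential below.

## 3. Convergence rates for operators with a hidden model

For $r\ge1$ put
$$
N_r=12r\big(e^{N/(12r)}-1\big).
$$
Always $N_r\ge N$. Moreover, $N_r\ge A$ as soon as $N\ge12r\ln(1+A/(12r))$.

**Theorem 3.1.** *Let $g$ have a hidden $(\Delta,L,M)$-model of order $\nu$, and let $r\ge\max\{1,\operatorname{rank}G(x^0)\}$. Then Algorithm 1 gives*
$$
\operatorname{Res}\le C\left(\varkappa\,\frac{LR^{1+\nu}}{N^{(1+\nu)/2}}+\frac{MR}{N_r}+\frac{\Delta R}{\sqrt N}\right),\qquad \varkappa=\min\Big\{\lceil\log_2N\rceil,\frac4{1-\nu}\Big\}.
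$$
*In particular, for $\nu=1$, $\Delta=0$ and any rank,*
$$
\operatorname{Res}\le C\,\frac{LR^2\ln N+MR}N .\tag{5}
$$

*Proof.* We split the trajectory dyadically, as in the Rademacher–Menshov inequality. For $0\le t<T$ let $t(\ell)=2^\ell\lfloor t/2^\ell\rfloor$. Then
$$
X=X^\circ+\sum_{0\le\ell<\lceil\log_2N\rceil}X_\ell ,\tag{6}
$$
where column $t$ of $X^\circ$ is $G(x^0)\theta(x^t)$ and column $t$ of $X_\ell$ is
$$
\big(G(x^{t(\ell)})-G(x^{t(\ell+1)})\big)\theta(x^t).
$$

The nonzero columns of $X_\ell$ lie in the blocks
$$
I_j=\{t<T:\ (2j+1)2^\ell\le t<(2j+2)2^\ell\},\qquad j\ge0.
$$
At most $N/2^\ell$ of these blocks are nonempty. For a nonempty block put $d_j=\|x^{(2j+1)2^\ell}-x^{2j\cdot2^\ell}\|$. Theorem 2.1(a) gives $\sum_jd_j^2\le4R^2$, so by Hölder's inequality
$$
\sum_jd_j^\nu\le(2R)^\nu(N/2^\ell)^{1-\nu/2}.\tag{7}
$$

The indices $t(\ell)$ and $t(\ell+1)$ are constant on $I_j$. The corresponding block of $X_\ell$ is thus a product of two matrices, with Frobenius norms at most $Ld_j^\nu+\Delta$ and $2^{\ell/2}$. Using $\|AB\|_*\le\|A\|_F\|B\|_F$ and (7), we get
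$$
\|X_\ell\|_*\le L(2R)^\nu N^{1-\nu/2}\,2^{-\ell(1-\nu)/2}+\Delta N\,2^{-\ell/2}.
$$
Summing over $\ell$ gives
$$
\|X-X^\circ\|_*\le2\varkappa LR^\nu N^{1-\nu/2}+4\Delta N.\tag{8}
$$
Similarly, $\|X^\circ\|_*\le M\sqrt N$, and $\operatorname{rank}X^\circ\le r$.

Let $\varepsilon=\operatorname{Res}>0$. By (3) and subadditivity of $\Lambda$, either $\Lambda(aX^\circ)>N/12$ or $\Lambda(a(X-X^\circ))>N/6$. In the first case (2) gives
$$
r\ln\Big(1+\frac{4MR}{r\varepsilon}\Big)>\frac N{12},\qquad\text{that is,}\qquad\varepsilon<\frac{48MR}{N_r}.\tag{9}
$$
In the second case $\varepsilon<24R\|X-X^\circ\|_*/N^{3/2}$, and (8) completes the proof. ∎

**Remark 3.1.** For $\nu=1$ and $\Delta=\sqrt{2L\delta}$, we have $\Delta R/\sqrt N\le LR^2/N+\delta/2$. An inexact model therefore adds only $O(\delta)$ to (5). As in [1], this error does not accumulate.

We say that $g$ *has $k$ pieces with constant $L$* if $Q$ is a union of $k$ arbitrary sets, on each of which $g$ is $L$-Lipschitz. The oracle does not report which piece contains the query.

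**Theorem 3.2.** *Let $g$ have $k$ pieces with constant $L$, and let $\|g\|\le M$ on $Q$. Then Algorithm 1 gives*
$$
\operatorname{Res}\le C\sqrt k\left(\frac{LR^2}N+\frac{MR}{N_k}\right).
$$

*Proof.* By Kirszbraun's theorem, a Lipschitz map from a subset of a Euclidean space into another Euclidean space extends with the same constant. Extend each piece to $Q$ and project its values onto the ball of radius $M$. Let the resulting maps be the columns of $G$, and let $\theta(x)$ be the coordinate vector of a piece containing $x$.

Use the decomposition (6). The block $I_j$ of $X_\ell$ has rank at most $\min\{k,2^\ell\}$ and Frobenius norm at most $Ld_j2^{\ell/2}$. By (7) with $\nu=1$,
$$
\|X_\ell\|_*\le2LR\sqrt{N\min\{k,2^\ell\}},\qquad\operatorname{rank}X_\ell\le kN/2^\ell .
$$
For $a>0$ put $B=2aLR\sqrt{k/N}$. By (2),
$$
\Lambda(aX_\ell)\le\begin{cases}NB\sqrt{2^\ell/k},&2^\ell\le k,\\[2pt] N\sqrt B\,\sqrt{k/2^\ell},&2^\ell>k.\end{cases}
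$$
Summing the two geometric series gives
$$
\Lambda\big(a(X-X^\circ)\big)\le4N(B+\sqrt B).\tag{10}
$$

Now let $\varepsilon=\operatorname{Res}>0$ and take $a$ from (3), so that $B=8\sqrt k\,LR^2/(\varepsilon N)$. If the left side of (10) exceeds $N/6$, then $B\ge1/C$ and $\varepsilon\le C\sqrt k\,LR^2/N$.

Otherwise $\Lambda(aX^\circ)>N/12$. Since $\operatorname{rank}X^\circ\le k$ and $\|X^\circ\|_*\le M\sqrt{kN}$, the calculation (9) gives $\varepsilon<48\sqrt k\,MR/N_k$. ∎

**Remark 3.2.** Take $k=1$ in Theorem 3.2, or Example 1.1 with $\nu<1$ in Theorem 3.1. Up to an exponentially small term, Algorithm 1 then has the rate $N^{-(1+\nu)/2}$ of the universal proximal method. It makes no extragradient step, and its query points depend only on the directions of the vectors $g_t$.

## 4. On equilibrium problems, saddle point problems and mixed variational inequalities

Let a bifunction $\psi$ be convex in its first argument, with $\psi(x,x)=0$ and $\psi(x,y)+\psi(y,x)\le0$. Let $g(y)$ be a subgradient of $\psi(\cdot,y)$ at $y$. Then for all $x\in Q$,
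$$
\psi(\tilde x,x)\le\sum_t\lambda_t\psi(x^t,x)\le-\sum_t\lambda_t\psi(x,x^t)\le\operatorname{Res}.\tag{11}
$$

For a convex-concave function $f$ on $Q=Q_1\times Q_2$, take $g=(f'_u,-f'_v)$. The subgradient inequalities and Jensen's inequality give, for $\tilde x=(\tilde u,\tilde v)$,
$$
\sup_{v\in Q_2}f(\tilde u,v)-\inf_{u\in Q_1}f(u,\tilde v)\le\operatorname{Res}.
$$
Hence Theorems 3.1 and 3.2 bound both accuracy measures used in [1].

For mixed VIs, monotonicity allows a sharper result under an assumption made at a single point. Let $K$ be monotone and $L$-Lipschitz on $Q$, where $L>0$, and let $h:\mathbb R^n\to\mathbb R$ be convex. The oracle returns only the sum
$$
g(x)=K(x)+h'(x),\qquad h'(x)\in\partial h(x).
$$
Let $x_*\in Q$ be a solution, that is, $\langle K(x_*),x-x_*\rangle+h(x)-h(x_*)\ge0$ on $Q$.

**Theorem 4.1.** *Suppose that for some matrix $A$ and some $\delta\ge0$,*
$$
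h(x_*+d)\le h(x_*)+\|A^\top d\|+\frac L2\|d\|^2+\delta\qquad\forall d\in\mathbb R^n.\tag{12}
$$
*Put $M=\|K(x^0)\|+\|A\|_F$ and $r=1+\operatorname{rank}A$. Then Algorithm 1 gives*
$$
\max_{x\in Q}\{\langle K(x),\tilde x-x\rangle+h(\tilde x)-h(x)\}\le\operatorname{Res}\le\max\Big\{\delta,\ C\,\frac{LR^2}N,\ C\,\frac{MR}{N_r}\Big\}.
$$

*Proof.* The first inequality is (11) for $\psi(x,y)=\langle K(y),x-y\rangle+h(x)-h(y)$.

Assume that $\varepsilon=\operatorname{Res}>\delta$. Put $p_t=h'(x^t)$ and
$$
D_t=h(x_*)-h(x^t)-\langle p_t,x_*-x^t\rangle\ge0 .
$$
Monotonicity of $K$ and the definition of $x_*$ give $m_t(x_*)\ge D_t$. Let $\bar x$ be the midpoint between $x_*$ and a point of $Q$ whose margins are all at least $\varepsilon$. Then
$$
m_t(\bar x)\ge(\varepsilon+D_t)/2 .
$$

Write $p_t=A\theta_t+e_t$, where $A\theta_t$, with $\|\theta_t\|\le1$, is the projection of $p_t$ onto the ellipsoid $\{A\theta:\|\theta\|\le1\}$. Then $\langle A\theta_t,e_t\rangle=\|A^\top e_t\|$. By convexity, $h(x_*+d)\ge h(x_*)+\langle p_t,d\rangle-D_t$. Comparing this with (12) at $d=e_t/L$ gives
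$$
\|e_t\|^2\le2L(D_t+\delta)\le2L(D_t+\varepsilon).
$$

Apply Theorem 2.1(b) at $\bar x$. Split $Y=Y_1+Y_2+Y_3$ according to
$$
g_t=\big(K(x^t)-K(x^0)\big)+\big(K(x^0)+A\theta_t\big)+e_t .
$$
At least one of the numbers $\Lambda(Y_i)$ exceeds $N/12$. Put $a=8R/(\varepsilon\sqrt N)$ and recall that $m_t(\bar x)\ge\varepsilon/2$.

If $\Lambda(Y_1)>N/12$, apply (10) to $K$ with $k=1$. This is allowed because the proof of (10) uses only the Lipschitz property and Theorem 2.1(a). We obtain $\varepsilon\le CLR^2/N$.

If $\Lambda(Y_2)>N/12$, note that the matrix with columns $K(x^0)+A\theta_t$ has rank at most $r$ and nuclear norm at most $M\sqrt N$. As in (9), $\varepsilon<96MR/N_r$.

Finally, each column of $Y_3$ has norm at most $8R\sqrt{2L/(\varepsilon N)}$. Hence $\Lambda(Y_3)\le\|Y_3\|_*\le8R\sqrt{2LN/\varepsilon}$. If this exceeds $N/12$, then again $\varepsilon\le CLR^2/N$. ∎

**Example 4.1.** Let $h=\max_{i\le k}f_i$, where the $f_i$ are convex with $L$-Lipschitz gradients on $\mathbb R^n$. Then (12) holds with $\delta=0$ and $A=[\nabla f_1(x_*),\dots,\nabla f_k(x_*)]$. For $\varepsilon\le LR^2$, accuracy $\varepsilon$ is certified with
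$$
O\Big(\frac{LR^2}\varepsilon+k\ln\Big(1+\frac{MR}{k\varepsilon}\Big)\Big)
$$
calls.

**Remark 4.1.** For deterministic methods in high dimension, both terms of the rate $(LR^2+MR)/N$ are necessary for monotone problems.

The first term is necessary already for bilinear saddle point problems [25], where $h=0$ and $r=1$. For the second, take $K=0$ and the classical hard function [8]
$$
h(x)=b\max_{i\le N+1}\langle e_i,x\rangle
$$
with orthonormal $e_i$. It forces an error of order $bR/\sqrt N$. It satisfies (12) with $A=b[e_1,\dots,e_{N+1}]$, so we may take $b=M/\sqrt{N+1}$.

Thus this rate in Theorem 4.1 is optimal. The same examples show that, for monotone operators, (5) is optimal up to the logarithm.

## 5. On the optimality of the estimates

Theorems 3.1 and 3.2 hold without monotonicity. We show that in this generality they are sharp, even if the VI has a weak solution. By this we mean a point $x_*\in Q$ with $\langle g(x),x-x_*\rangle\ge0$ for all $x\in Q$. Directions are hidden by the standard technique of randomly rotated chains [26].

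**Theorem 5.1.** *Let $N\ge2$, let $n$ be sufficiently large in terms of $N$, and let $Q$ be the ball of radius $R$ centred at $x^0=0$. Consider any randomized method that makes $N$ queries in $Q$. In each case below there is an operator with a weak solution for which the stated inequality holds with probability at least $1/2$.*

*(a) For $2\le k\le N$, the operator has $k$ pieces with constant $L$, satisfies $\|g\|\le LR$, and*
$$
\operatorname{Res}\ge\frac{\sqrt k\,LR^2}{500N}.
$$

*(b) The operator has a hidden $(0,L,LR)$-model of order 1, and*
$$
\operatorname{Res}\ge\frac{LR^2\ln N}{1536N}.
$$

*(c) The operator has a hidden $(0,0,M)$-model, and $\operatorname{Res}\ge MR/(2N)$.*

*Proof.* **The construction.** Fix an integer $1\le p\le N$ and a number $b>0$. Put $J=\lceil N/p\rceil$, so that $N\le Jp\le2N$. Take an orthonormal system, ordered as
$$
e_{1,1},\dots,e_{1,p},\ q_1,\ e_{2,1},\dots,e_{2,p},\ q_2,\ \dots,\ q_J .\tag{13}
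$$
Put
$$
\rho=\frac R{6\sqrt J},\qquad\sigma=\frac R{4\sqrt{Jp}},\qquad x_*=3\rho\sum_jq_j+2\sigma\sum_{j,i}e_{j,i}.
$$
Then $\|x_*\|^2=R^2/2$. Define
$$
z_j(x)=\min\{1,(\langle q_j,x\rangle/\rho-1)_+\},\qquad y_0=1,\qquad y_j=\min\{z_1,\dots,z_j\},
$$
$$
K(x)=-\frac{L\rho}4\sum_{j=1}^J(y_{j-1}-y_j)\,q_j .
$$

The map $(z_j)\mapsto(y_{j-1}-y_j)$ is continuous and piecewise affine. On each piece its nonzero components are $1-z_1$ and the differences of successive record minima. It is therefore 2-Lipschitz, and $K$ is $L/2$-Lipschitz. Also $\|K\|\le L\rho/4$.

If $y_{j-1}>y_j$, then $z_j<1$ and hence $\langle q_j,x\rangle<2\rho$. It follows that
$$
\langle K(x),x-x_*\rangle\ge\tfrac14L\rho^2(1-y_J).\tag{14}
$$

For $j=1,\dots,J$ let
$$
Z_j=\{x:\ \langle q_l,x\rangle>\rho\text{ for }l<j,\quad\langle q_l,x\rangle\le\rho/2\text{ for }l\ge j\}.
$$
These sets satisfy
$$
\operatorname{dist}(Z_j,Z_{j'})\ge\tfrac12\rho\sqrt{|j-j'|}.\tag{15}
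$$

If $x\in Z_j$ and $\langle e_{j,i},x\rangle\le\sigma$ for some $i$, put $g(x)=-b\,e_{j,i}$ with the least such $i$. At such a point $\langle g(x),x-x_*\rangle\ge b\sigma$. At all other points put $g(x)=K(x)$. In view of (14), $x_*$ is a weak solution, and
$$
\langle g(x),x-x_*\rangle\ge\min\{b\sigma,\ L\rho^2/4\}\qquad\text{whenever }\langle q_J,x\rangle\le\rho.\tag{16}
$$

**Each call reveals at most one direction.** Rename the vectors (13) as $w_1,w_2,\dots$. For $0\le t<N$, define $g^{[t]}$ by the same rule as $g$, but with every product $\langle w_i,x\rangle$, $i>t$, replaced by zero. Put $\eta=\min\{\sigma,\rho/2\}$. Then $g(x)=g^{[t]}(x)$ whenever $|\langle w_i,x\rangle|\le\eta$ for all $i>t$.

We claim that $g^{[t]}$ depends only on $w_1,\dots,w_{t+1}$. Let $q_j$ be the first of the vectors $q_l$ that comes after $w_t$. After the replacement, $y_l=0$ for $l\ge j$, and the tests defining $Z_l$ fail for $l>j$.

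If $y_{j-1}=0$, the test for $Z_j$ fails too, and the answer involves only vectors up to $q_{j-1}$. If $y_{j-1}>0$, the test for $Z_j$ succeeds. Then either $w_{t+1}=e_{j,i}$ and the answer is $-b\,e_{j,i'}$ with $i'\le i$, or $w_{t+1}=q_j$ and the answer involves only vectors up to $q_j$. This proves the claim.

Choose the system (13) uniformly at random. Run the method, answering its queries $\hat x^0,\dots,\hat x^{N-1}$ by $g^{[t]}(\hat x^t)$. The point $\hat x^t$ depends only on $w_1,\dots,w_t$ and on the method's own randomness. Given these, each later $w_i$ is uniform on the unit sphere of a subspace of dimension $n-t$. Hence
$$
\mathbb P\big(|\langle w_i,\hat x^t\rangle|>\eta\big)\le\frac{R^2}{\eta^2(n-N)},\qquad i>t.
$$
For large $n$, with probability at least $1/2$ none of these events occurs. The run then coincides with the run on $g$, and (16) applies at every query. By averaging, there is a fixed system (13) for which, with probability at least $1/2$,
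$$
\operatorname{Res}\ge\min\Big\{b\sigma,\ \frac{LR^2}{144J}\Big\}.\tag{17}
$$

**Case (a).** Take $p=k-1$ and $b=L\rho/3$. One piece is the set where the rule $g=K$ is used. For each $i\le p$, another piece is the set where the rule $g=-b\,e_{j,i}$ is used for some $j$. On it $g$ is $L$-Lipschitz, by (15) and the inequality $\sqrt2\,b\le L\rho/2$. The right side of (17) is at least
$$
\frac{LR^2}{144J\sqrt p}\ge\frac{\sqrt p\,LR^2}{288N}\ge\frac{\sqrt k\,LR^2}{500N}.
$$

**Case (b).** Take $p=\lceil\sqrt N\rceil$, $\beta=L\rho/(16\sqrt p)$ and $b=\beta\ln(J+1)$. Let $\Pi_l$ be the orthogonal projector onto the span of $e_{l,1},\dots,e_{l,p}$. Put
$$
G_j=\beta\sum_{l=1}^J\ln\frac{J+1}{1+|l-j|}\;\Pi_l .
$$
Let $h=|j-j'|$. Each value of $\min\{|l-j|,|l-j'|\}$ is attained by at most four indices $l$. Therefore
$$
\|G_j-G_{j'}\|_F^2\le4\beta^2p\sum_{i\ge1}\ln^2\Big(1+\frac hi\Big)\le4\beta^2p\int_0^\infty\ln^2\Big(1+\frac h\tau\Big)d\tau=\frac{4\pi^2}3\beta^2ph\le16\beta^2ph .
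$$
By (15), the map equal to $G_j$ on $Z_j$ is $L/2$-Lipschitz in the Frobenius norm. Extend it to a map $\widehat G$ on $\mathbb R^n$ by Kirszbraun's theorem, and put $G=[K,\widehat G]$.

Then $G$ is $L$-Lipschitz. Since $G_je_{j,i}=b\,e_{j,i}$, we have $g=G\theta$ with $\theta=(1,0)$ or $\theta=(0,-e_{j,i})$. Since $0\in Z_1$,
$$
\|G(0)\|_F^2\le\frac{L^2\rho^2}{16}+\beta^2p\int_0^{J+1}\ln^2\frac{J+1}\tau\,d\tau=\frac{L^2\rho^2}{16}+2\beta^2p(J+1)\le L^2R^2 .
$$
Finally, $J+1\ge\sqrt N$, and so
$$
b\sigma=\frac{LR^2\ln(J+1)}{384Jp}\ge\frac{LR^2\ln N}{1536N},\qquad\frac{LR^2}{144J}\ge\frac{LR^2\sqrt N}{288N}.
$$
Now (17) gives the assertion.

**Case (c).** Take orthonormal vectors $w_1,\dots,w_N$. Put $g(x)=-(M/\sqrt N)\,w_i$ for the least $i$ with $\langle w_i,x\rangle\le R/(2\sqrt N)$. Put $g(x)=0$ if there is no such $i$.

This operator has the constant model $G=(M/\sqrt N)[w_1,\dots,w_N]$ and the weak solution $x_*=(R/\sqrt N)\sum_iw_i$. Every nonzero answer has margin at least $MR/(2N)$ at $x_*$. By the same rotation argument, all $N$ answers are nonzero with probability at least $1/2$. ∎

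Thus, for models of order 1 with $\Delta=0$ and $M\ge LR$, the best dimension-free residual has exactly the order $(LR^2\ln N+MR)/N$.

**Remark 5.1.** The Frobenius norm in Definition 1.1 cannot be weakened to a Schatten norm of index $q>2$ without losing (5). Under that weaker bound, the coefficient $M/\sqrt N$ in case (c) could be raised to $MN^{-1/q}$. The lower bound would then be $\frac12MRN^{-1/2-1/q}$.

## 6. On a variant with explicit auxiliary problems

Like the centre-of-gravity method, Algorithm 1 involves integrals over polyhedra. They can be avoided by using a regularized volumetric barrier [19]. Put $c=1/20$ and $\mu=N/(2000R^2)$. Given points $x^i$ and vectors $a_i$ for $i<t$, define
$$
l_i(x)=1-\langle a_i,x-x^i\rangle,\qquad H_t(x)=\mu I+\sum_{i<t}\frac{a_ia_i^\top}{l_i(x)^2},
$$
$$
U_t(x)=\frac\mu2\|x-x^0\|^2+\frac12\ln\det\frac{H_t(x)}\mu-c\sum_{i<t}\ln l_i(x).
$$
The function $U_t$ is defined where all $l_i$ are positive. We write $\|d\|_H^2=\langle Hd,d\rangle$.

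**Algorithm 2.** For $t=0,\dots,N-1$:

1. Compute $x^t=\arg\min_QU_t$ and $g_t=g(x^t)$. Stop if $g_t=0$.
2. Put $a_t=c\,g_t/\|g_t\|_{H_t(x^t)^{-1}}$.

At termination return the certificate (1).

**Theorem 6.1.** *The estimates of Theorems 3.1, 3.2 and 4.1 hold for Algorithm 2 after $L$ is replaced by $L\sqrt{\ln N}$ and the absolute constants are changed, including the constant 12 in $N_r$.*

*Proof.* If some $g_t=0$, then $\operatorname{Res}\le0$. Otherwise we prove analogues of Theorem 2.1(a) and (b).

By the Cauchy–Binet formula, $\det H_t(x)$ is a nonnegative combination of products of the functions $l_i(x)^{-2}$. It is therefore log-convex, and $U_t$ is convex.

Fix $x\in Q$ in the domain of $U_t$, and put
$$
\eta_i=\frac{l_i(x)}{l_i(x^t)}-1,\qquad\tau^2=\|x-x^t\|_{H_t(x^t)}^2=\mu\|x-x^t\|^2+\sum_{i<t}\eta_i^2 .
$$
Use the optimality of $x^t$ and the inequality $\eta-\ln(1+\eta)\ge\eta^2/(2+2|\eta|)$. They give
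$$
U_t(x)-U_t(x^t)\ge\frac\mu2\|x-x^t\|^2+c\sum_{i<t}\big(\eta_i-\ln(1+\eta_i)\big)\ge\frac{c\tau^2}{2(1+\tau)}.\tag{18}
$$
Also $l_t(x)\le1+c\tau$. Where $l_t(x)>0$,
$$
U_{t+1}(x)-U_t(x)=\frac12\ln\Big(1+\frac{\|a_t\|^2_{H_t(x)^{-1}}}{l_t(x)^2}\Big)-c\ln l_t(x).\tag{19}
$$

If $\tau\ge1/4$, then (18) and (19) give $U_{t+1}(x)-U_t(x^t)\ge c\tau/10-c^2\tau\ge c^2/4$.

If $\tau<1/4$, then $H_t(x)\preceq\frac{16}9H_t(x^t)$, so the first term on the right of (19) is at least $0.27c^2$. In this case
$$
U_{t+1}(x)-U_t(x^t)\ge0.27c^2+\tfrac25c\tau^2-c^2\tau\ge0.27c^2-c^2/32\ge c^2/5 .
$$
Taking $x=x^t$ in (19) gives an upper bound. Altogether,
$$
c^2/5\le\min_QU_{t+1}-\min_QU_t\le c^2/2.\tag{20}
$$
In particular, $\min_QU_N\ge N/2000$.

Let $x\in Q$ have positive margins. Then $l_t(x)\ge1$, and $a_t/l_t(x)$ equals $g_t/m_t(x)$ times a number in $[0,1]$. Let $Y'$ be the matrix with columns $g_t/(\sqrt\mu\,m_t(x))$. We obtain $U_N(x)\le\mu R^2/2+\Lambda(Y')$, and hence $\Lambda(Y')\ge N/4000$. This is Theorem 2.1(b) with other constants.

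For $i<j<N$ put $D_{ij}=U_i(x^j)-U_i(x^i)$, and let $D=\max D_{ij}$. For $t<j$, inequality (18) and the bound $l_t\le1+c\tau$ give $l_t(x^j)\le2+4D$. Sum (19) at the point $x^j$ over $i\le t<j$ and use (20):
$$
D_{ij}\le(j-i)\big(c^2/2+c\ln(2+4D)\big)\le(j-i)\ln(2+4D).
$$
Thus $D\le N\sqrt{1+4D}$, which gives $D\le5N^2$. By the first inequality in (18),
$$
\|x^j-x^i\|^2\le\frac{2D_{ij}}\mu\le CR^2\,\frac{j-i}N\,\ln N .
$$
This is Theorem 2.1(a) with $CR^2\ln N$ in place of $4R^2$.

The proofs in Sections 3 and 4 use only these two properties. The quadratic variation enters them only through (7), whose right side now gains a factor of at most $C\sqrt{\ln N}$. ∎

## 7. Conclusion

For operators with an exact hidden model of order 1, a method that sees only operator values attains the rate of the smooth theory up to one logarithm. The discontinuities may be numerous and curved, and the operator need not be potential. The same method adjusts to the Hölder exponent, to the number of pieces and to the inexactness of the model. For certificates without monotonicity, the orders $(LR^2\ln N+MR)/N$ and $\sqrt k\,LR^2/N$ are exact in the parameter ranges of Section 5.

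Several questions remain open. The operators in Theorem 5.1 need not be monotone. We do not know whether the factors $\ln N$ and $\sqrt k$ are necessary for general monotone operators, although Theorem 4.1 removes them for the mixed problems considered there. We have not treated non-Euclidean prox-structures or inexact solution of the auxiliary problems. These problems are much more expensive than a projection, and it would be useful to obtain the same estimates with cheaper iterations.
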